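# When Does the Square-Root Lasso Need a Smaller Penalty Level than the Lasso?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The penalty level of the lasso can be taken as a $(1-\alpha)$-quantile of a Gaussian maximum, and that of the square-root lasso as a quantile of the same maximum after self-normalization. We ask whether the two levels are ordered. The answer changes at $\alpha_0=2\{1-\Phi(\sqrt3)\}=0.0832\ldots$. If $\alpha<\alpha_0$ and the sample size $n$ exceeds a number depending only on $\alpha$, the square-root lasso has the smaller level for every design, with any number of regressors. For $\alpha>\alpha_0$ this is false. For $\alpha\le\alpha_0$ the largest ratio of the two levels is $1-(a^2-3)/(4n)+o(1/n)$, where $a=\Phi^{-1}(1-\alpha/2)$. The proof rests on a sharp, dimension-free second-order inequality for the Gaussian measure of dilates of a symmetric convex set.

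*Keywords:* penalty level, square-root lasso, self-normalization, S-inequality, Ehrhard's inequality

## 1. Introduction

In high-dimensional regression, the penalty level of an $\ell_1$-regularized estimator is commonly chosen to dominate the score at the true parameter with a prescribed probability (Bickel et al., 2009). For the lasso (Tibshirani, 1996) this requires the noise level to be known. The square-root lasso (Belloni et al., 2011) removes the requirement by normalizing the score. One might expect the random normalization to call for a larger penalty. We show that at the usual confidence levels it calls for a smaller one.

Consider the linear model
$$y_i=\boldsymbol x_i'\boldsymbol\beta^*+\sigma e_i,\qquad \boldsymbol e=(e_1,\dots,e_n)'\sim N(0,I_n),$$
with a fixed $n\times p$ design $\boldsymbol X$ satisfying $\sum_i x_{ij}=0$ and $\sum_i x_{ij}^2=n$ for all $j$. Let $\boldsymbol u_j$ be the $j$th column divided by $\sqrt n$, and put
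$$S=\max_{j\le p}|\boldsymbol u_j'\boldsymbol e|,\qquad R=|\boldsymbol e|/\sqrt n .$$
Both estimators minimize $L(\boldsymbol\beta)+\lambda\|\boldsymbol\beta\|_1$. Given $c>1$, one wants
$$\mathbb P\big(c\|\nabla L(\boldsymbol\beta^*)\|_\infty\le\lambda\big)\ge1-\alpha. \tag{1.1}$$
The lasso has $L=|\boldsymbol y-\boldsymbol X\boldsymbol\beta|^2/(2n)$ and $\|\nabla L(\boldsymbol\beta^*)\|_\infty=\sigma S/\sqrt n$. The square-root lasso has $L=|\boldsymbol y-\boldsymbol X\boldsymbol\beta|/\sqrt n$ and $\|\nabla L(\boldsymbol\beta^*)\|_\infty=S/(R\sqrt n)$. Let $z^{\rm L}_{1-\alpha}$ and $z^{\rm sr}_{1-\alpha}$ be the $(1-\alpha)$-quantiles of $S$ and $S/R$. The smallest levels satisfying (1.1) are then $c\sigma z^{\rm L}_{1-\alpha}/\sqrt n$ and $cz^{\rm sr}_{1-\alpha}/\sqrt n$.

Xie (2020) computes these two levels side by side. The general Gaussian rule in that paper matches the covariance of the score, and so gives $z^{\rm L}_{1-\alpha}$ for both estimators. Its square-root lasso example uses $z^{\rm sr}_{1-\alpha}$ instead. It is natural to ask whether the general rule satisfies (1.1) for the square-root lasso with no error term, that is, whether
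$$z^{\rm sr}_{1-\alpha}\le z^{\rm L}_{1-\alpha}\quad\text{for every design.} \tag{1.2}$$

The results known to us do not decide (1.2). Belloni et al. (2011, Lemma 1) bound $z^{\rm sr}_{1-\alpha}$ by the larger Bonferroni quantile, times a factor $1+O(n^{-1/2}+1/\log p)$. The Gaussian approximations begun by Chernozhukov et al. (2013) now have the sharp rate $n^{-1/2}\log^{3/2}p$ for bounded summands (Chernozhukov et al., 2026). They concern independent summands, restrict $p$, and do not give the sign of the error. Diaconis and Freedman (1987) compare the sphere with Gaussian space up to an error of order $\operatorname{rank}(\boldsymbol X)/n$, which is typically of order one when $p>n$. The constant $\alpha_0$ is known from a univariate problem, the $t$-test with unequal variances (Bakirov and Székely, 2006; Ibragimov and Müller, 2010).

We prove that for $\alpha\le\alpha_0$,
$$\sup_{p,\,\boldsymbol X}\frac{z^{\rm sr}_{1-\alpha}}{z^{\rm L}_{1-\alpha}}=1-\frac{a^2-3}{4n}+o\Big(\frac1n\Big),\qquad a=\Phi^{-1}(1-\alpha/2). \tag{1.3}$$
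Thus, to this order, no design is worse than a single regressor. The two quantiles can differ by a relative amount of order $n^{-1/2}$, so (1.3) cannot come from a two-sided approximation.

Section 2 states the results, Section 3 gives three examples, and Section 4 concludes. The proofs are in the appendices.

### 1.1. Notations

We write $|\cdot|$ for the Euclidean norm and $\gamma_n$ for the standard Gaussian measure on $\mathbb R^n$. The standard normal density and distribution function are $\varphi$ and $\Phi$, and $\bar\Phi=1-\Phi$, $\Psi=2\Phi-1$. Throughout,
$$\Psi(a)=\Phi(b)=1-\alpha,\qquad \alpha_0=2\bar\Phi(\sqrt3).$$
The $u$-quantile of $Z$ is $\inf\{t:\mathbb P(Z\le t)\ge u\}$. Constants $C$ may depend on $\alpha$, but not on $n$, $p$ or $\boldsymbol X$. A term is $O(n^{-\infty})$ if it is $O(n^{-A})$ for every $A$.

## 2. Two comparison theorems for the penalty level

The variables $S/R$ and $R$ are independent, so $S$ is obtained from $S/R$ by a random change of scale. We first study how a Gaussian probability depends on the scale, and then transfer the result to the self-normalized maximum.

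### 2.1. Comparison of Gaussian dilates

We use four classical inequalities.

**Lemma 2.1.** *Let $A,B\subset\mathbb R^n$ be closed convex sets with $\gamma_n(A)\ge\Phi(y)$ and $\gamma_n(B)\ge\Phi(y')$.*

1. *(Ehrhard, 1983) $\gamma_n(tA+(1-t)B)\ge\Phi(ty+(1-t)y')$ for $0\le t\le1$.*
2. *(Borell, 1975; Sudakov and Tsirelson, 1978) The $t$-neighbourhood of $A$ has measure at least $\Phi(y+t)$ for $t\ge0$.*
3. *(Landau and Shepp, 1970) If $y>0$, then $\gamma_n(tA)\ge\Phi(ty)$ for $t\ge1$.*
4. *(Latała and Oleszkiewicz, 1999) If $A=-A$ and $\gamma_n(A)=\Psi(a)$, then $\gamma_n(tA)\ge\Psi(ta)$ for $t\ge1$. The reverse holds for $0\le t\le1$.*

Part 4, the S-inequality, says that strips minimize the first derivative of $t\mapsto\gamma_n(tA)$. We need a corresponding statement for the second derivative. It is proved in Appendix A.

**Theorem 2.2.** *Let $K\subset\mathbb R^n$ be closed, convex and symmetric, and let $f(s)=\gamma_n(sK)$. If $f(1)=\Psi(a)$ with $\sqrt3\le a<\infty$, then*
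$$f''(1)\le-a^2f'(1).$$
*Equality holds for strips.*

The second derivative of $t\mapsto1-f(t^{-1/2})$ is $-\frac14t^{-5/2}\{sf''(s)+3f'(s)\}$ at $s=t^{-1/2}$. This gives the following.

**Corollary 2.3.** *For every closed symmetric convex $K$, the function $t\mapsto\mathbb P(\sqrt t\,\boldsymbol e\notin K)$ is convex on the interval where it is at most $\alpha_0$. Strips show that $\alpha_0$ cannot be increased.*

**Remark 2.4.** Convexity in the noise variance was studied by Loyka et al. (2010), whose sufficient condition needs a squared inradius of order $nt$. Theorem 2.2 would follow from the S-inequality and a symmetric Ehrhard inequality with strips extremal. Inequalities of that type are conjectured by Livshyts (2021). Our proof starts from the reduction to the plane used by Latała and Oleszkiewicz (1999).

### 2.2. Comparison of the two quantiles

The set $\{S/R\le z\}$ is not convex, so Lemma 2.1 does not apply to it. We use a variant of Ehrhard's inequality that tolerates a small loss of convexity. Let $\xi$ be a gamma variable with shape $m\ge1$ and scale one. Put $\bar\Gamma(v)=\mathbb P(\xi>v)$, with inverse $\bar\Gamma^{-1}:(0,1]\to[0,\infty)$.

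**Lemma 2.5.** *Let $\Theta$ be a convex subset of a Euclidean space. Let $V(\boldsymbol v,\theta)$ be continuous on $\mathbb R^n\times\Theta$ and Lipschitz in $\boldsymbol v$. If $V+\varepsilon|\boldsymbol v|^2/2$ is jointly convex for some $0\le\varepsilon<1$, then $\theta\mapsto\bar\Gamma^{-1}\big(\mathbb E\,\bar\Gamma(V(\boldsymbol e,\theta))\big)$ is convex.*

The proof, in Appendix B, follows the heat-flow method of Borell (2003). See also Ishige et al. (2024) on concavity preserved by the heat flow, and Gozlan et al. (2019) on Ehrhard's inequality and semiconvex functions.

Let $Q_n(\alpha)$ denote the supremum in (1.3), and define
$$k(\alpha)=\begin{cases}a^2,&0<\alpha\le\alpha_0,\\ 2ab\,\varphi(a)/\varphi(b),&\alpha_0<\alpha<1/2.\end{cases}$$
Our main result is proved in Appendix C.

**Theorem 2.6.** *If $\alpha_n\to\alpha\in(0,1/2)$, then*
$$\frac{3-a^2}{4}\le\liminf_{n\to\infty}n\{Q_n(\alpha_n)-1\}\le\limsup_{n\to\infty}n\{Q_n(\alpha_n)-1\}\le\frac{3-k(\alpha)}4 .$$
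*In particular, (1.3) holds for $\alpha\le\alpha_0$.*

**Remark 2.7.** At $\alpha=0.05$, the value recommended by Belloni et al. (2011), the limit is $-0.210\ldots$. At $\alpha=0.1$, the value used by Xie (2020), all limit points lie between $0.073$ and $0.131$. So (1.2) fails there, but only by $O(1/n)$, uniformly in $p$.

**Corollary 2.8.** *Let $\alpha<\alpha_0$. There is $n_0(\alpha)$ such that $z^{\rm sr}_{1-\alpha}<z^{\rm L}_{1-\alpha}$ for all $n\ge n_0(\alpha)$, all $p$ and all designs. Moreover, the square-root lasso with $\lambda=cz^{\rm L}_{1-\alpha}/\sqrt n$ satisfies*
$$\inf_{p,\,\boldsymbol X}\mathbb P\big(c\|\nabla L(\boldsymbol\beta^*)\|_\infty\le\lambda\big)=1-\alpha+\frac{a(a^2-3)\varphi(a)}{2n}+o\Big(\frac1n\Big).$$
*If $\alpha>\alpha_0$, then (1.2) fails for all large $n$.*

*Proof.* The first claim is immediate from (1.3). For the second, fix $0<d<a^2-3$ and put $1-\alpha_n=\Psi\big(a(1+\frac d{4n})\big)$. Lemma 2.1(4) gives $z^{\rm L}_{1-\alpha_n}\le(1+\frac d{4n})z^{\rm L}_{1-\alpha}$. By Theorem 2.6, $z^{\rm sr}_{1-\alpha_n}\le z^{\rm L}_{1-\alpha}$ for all designs once $n$ is large. Hence the infimum is at least $1-\alpha_n$, and we let $d\uparrow a^2-3$. The matching upper bound and the last claim follow from (3.1) and (3.2) below. ∎

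## 3. Examples

### 3.1. Example 1: A single regressor

The density of $\boldsymbol u_1'\boldsymbol e/R$ is proportional to $(1-t^2/n)_+^{(n-3)/2}$. By Stirling's formula it equals $\varphi(t)\{1-(t^4-6t^2+3)/(4n)+O(n^{-2})\}$, uniformly on compact sets. For $p=1$, or for $p$ identical columns, integration gives
$$\mathbb P(S/R\le t)=\Psi(t)+\frac{t(t^2-3)\varphi(t)}{2n}+O(n^{-2}). \tag{3.1}$$
Therefore, locally uniformly in $\alpha\in(0,1)$,
$$\frac{z^{\rm sr}_{1-\alpha}}{z^{\rm L}_{1-\alpha}}=1+\frac{3-a^2}{4n}+O(n^{-2}). \tag{3.2}$$
This proves the lower bound in Theorem 2.6.

### 3.2. Example 2: A saturated design

Let the $\boldsymbol u_j$ become dense among the centred unit vectors. In the limit, $S^2\sim\chi^2_{n-1}$ and $S/R=\sqrt n\{1+O_P(1/n)\}$. Hence
$$z^{\rm sr}_{1-\alpha}/z^{\rm L}_{1-\alpha}=1-b/\sqrt{2n}+O(1/n).$$
For $\alpha<1/2$, self-normalization can thus lower the level by a relative amount of order $n^{-1/2}$. For $\alpha>1/2$ it can raise the level by that much, so the upper bound in Theorem 2.6 does not extend to this range.

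### 3.3. Example 3: Group penalties

The proof of the upper bound does not use the centring of the columns, and the bound is uniform in $p$. By monotone approximation it applies to $S=\sup_{\boldsymbol u\in\mathcal U}|\boldsymbol u'\boldsymbol e|$ for any nonempty set $\mathcal U$ of unit vectors. This includes $S=\max_j|P_j\boldsymbol e|$ for orthogonal projections $P_j$. The ordering in Corollary 2.8 therefore holds for the group lasso and its square-root version, when the groups are orthonormalized and equally weighted.

## 4. Conclusion

For $\alpha<\alpha_0$ and large $n$, the Gaussian penalty level is conservative for the square-root lasso with no condition on the dimension or the correlations. The constant $\alpha_0$ is best possible. The same holds for spherically symmetric errors with no atom at zero, because they give the same law of $S/R$.

Our argument uses compactness and gives no value for $n_0(\alpha)$. We expect (1.2) to hold for every $n$ when $\alpha\le\alpha_0$, but have not proved this. The exact constant in Theorem 2.6 for $\alpha_0<\alpha<1/2$ also remains open.

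## Appendix A. Proof of Theorem 2.2

### A.1. Two numerical inequalities

Let $h=\varphi/\bar\Phi$ and $\eta(t)=t\{h(t)-t\}$. On $(0,\infty)$, the function $h(t)-t$ is positive and decreasing, so $h(t)/t$ is decreasing. The function $\eta$ increases from $0$ to $1$, because $\eta(t)$ is the mean of the density proportional to $e^{-u-u^2/(2t^2)}$ on $u>0$. We also use (Abramowitz and Stegun, 1964, 7.1.13)
$$h(t)\ge\tfrac12\big(t+\sqrt{t^2+8/\pi}\big),\qquad t\ge0. \tag{A.1}$$

**Lemma A.1.** *Let $a\ge\sqrt3$, $r_*=\sqrt{a^2+7/4}$ and $\rho_*=\sqrt{a^2-1/2}$. Then* (i) $r_*b>a^2$ *and* (ii) $\Phi(\rho_*)\Psi(r_*)<\Psi(a)$.

*Proof.* (i) Put $b_*=a^2/r_*>11/8$ and $u=b_*^2/a^2\in[12/19,1)$. Since $\eta(11/8)=0.629\ldots>5/8$,
$$\log\frac{\bar\Phi(b_*)}{\bar\Phi(a)}=\int_{b_*}^a\Big(t+\frac{\eta(t)}t\Big)dt\ge\frac78u-\frac5{16}\log u .$$
The right side increases on this range. At $u=12/19$ it equals $0.696\ldots>\log2$. As $\bar\Phi(b)=2\bar\Phi(a)$, we get $b>b_*$.

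(ii) The function $u\mapsto\log\bar\Phi(\sqrt u)$ is convex. Its slope at $a^2$ is $-d$, where $0<d=h(a)/(2a)\le h(\sqrt3)/(2\sqrt3)<0.618$. Also $2\Phi(\rho_*)\ge2\Phi(\sqrt{5/2})>1.886$. Therefore
$$\frac{1-\Phi(\rho_*)\Psi(r_*)}{\bar\Phi(a)}=\frac{\bar\Phi(\rho_*)+2\Phi(\rho_*)\bar\Phi(r_*)}{\bar\Phi(a)}\ge e^{d/2}+1.886\,e^{-7d/4}.$$
The right side decreases on $[0,0.618]$ and equals $2.0015\ldots>2$ at $0.618$. ∎

Let $r$ be the inradius of $K$. Then $K$ lies in a strip of half-width $r$, so $r\ge a$. By Lemma 2.1(1) and (2), $\psi=\Phi^{-1}\circ f$ is concave, with $\psi(1)=b$ and $\psi'(1)\ge r$. Hence
$$-f''(1)\ge b\,\psi'(1)f'(1)\ge br\,f'(1).$$
By Lemma A.1(i), this proves the theorem when $r\ge r_*$. It remains to treat $a\le r\le r_*$.

### A.2. Reduction to the plane

We may assume $n\ge2$. Let $M$ be the gauge of $K$, which is $1/r$-Lipschitz. Rotate so that $M(\boldsymbol v)\ge|v_1|/r$. Define $F(x,y)$ as the $\Phi(y)$-quantile of $M(x,e_2,\dots,e_n)$. Then $\gamma_2(F\le s)=f(s)$, and $F$ has the following properties.

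- **(F1)** $F$ is convex, $1/r$-Lipschitz, even in $x$ and nondecreasing in $y$.
- **(F2)** $F(x,y)\ge|x|/r$, and $F(tx,ty)\le tF(x,y)$ for $t\ge1$ and $y>0$.
- **(F3)** $F(0,0)<1$, and $\gamma_2(F\le s)\ge\Psi(as)$ for $s\ge1$, with equality at $s=1$.

Convexity, the Lipschitz bound and the dilation bound follow from parts 1, 2 and 3 of Lemma 2.1, applied to the sets $\{M(x,\cdot)\le s\}$. Evenness follows from the symmetry of $K$. Since $F\ge F(0,0)$ on the upper half-plane and $f$ is continuous with $f(1)>1/2$, we have $F(0,0)<1$. The rest of (F3) is part 4.

Now let $F$ be any function satisfying (F1)–(F3). Divide the plane into rays $\omega$, parametrized by length $\ell>0$. The upper rays are $\ell(\cos\vartheta,\sin\vartheta)$ with $0<\vartheta<\pi$, and the lower rays are $(\pm\ell,y)$ with $y<0$. Write $d\omega$ for $d\vartheta$ or $dy$. Then $d\gamma_2=j_\omega(\ell)\,d\ell\,d\omega$, where
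$$j_\omega(\ell)=\ell e^{-\ell^2/2}/(2\pi)\ \text{ on upper rays},\qquad j_\omega(\ell)=\varphi(\ell)\varphi(y)\ \text{ on lower rays}.$$
On each nonvertical ray, $F=1$ at exactly one point $\ell_\omega$. Let $\partial^+F$ be the right derivative along the ray at that point, and put $U^F_\omega=1/(\ell_\omega\,\partial^+F)$. By convexity, $U^F_\omega\le1/\{1-F(0,0)\}$. For a bounded measurable function $U$ of the ray, define
$$I_1(U)=\int U_\omega\,\ell_\omega\,j_\omega(\ell_\omega)\,d\omega,\qquad I_2(U)=-\int U_\omega^2\,\ell_\omega^2\,j_\omega'(\ell_\omega)\,d\omega .$$
Again by convexity, $F\le1+t$ implies $\ell\le\ell_\omega(1+U^F_\omega t)$. Taylor's formula gives, for small $t$ of either sign,
$$\gamma_2(F\le1+t)\le\Psi(a)+I_1(U^F)\,t-\tfrac12I_2(U^F)\,t^2+O(|t|^3). \tag{A.2}$$

**Proposition A.2.** *Assume (F1)–(F3) and $\sqrt3\le a\le r\le r_*$. For every bounded measurable $U\ge U^F$,*
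$$I_1(U)\ge2a\varphi(a)\qquad\text{and}\qquad I_2(U)\ge a^2I_1(U).$$

The function $f$ in Theorem 2.2 is smooth. So (A.2) gives $f'(1)=I_1(U^F)$ and $f''(1)\le-I_2(U^F)$, and the proposition implies the theorem.

### A.3. Proof of Proposition A.2

The first inequality follows from (A.2) and (F3). Put $\beta=2a^2-3$ and $B(x)=(x^2-\beta)x\varphi(x)$. We shall prove
$$J(U):=\tfrac12\{I_2(U)-\beta I_1(U)\}\ge B(a). \tag{A.3}$$
This suffices, because it says that $I_2-a^2I_1\ge(a^2-3)\{I_1-2a\varphi(a)\}$.

*Step 1: the set $A=\{F\le1\}$ contains the centred disc of radius $\rho_*$.* Otherwise $A$ has a supporting line at distance less than $\rho_*$ from the origin. By (F1) and (F2), for some $\theta\in[0,\pi/2]$,
$$A\subset A_\theta=\{|x|\le r,\ |x|\cos\theta+y\sin\theta\le\rho_*\}.$$
Integrating the normal velocity along the two rotating edges gives
$$\frac d{d\theta}\gamma_2(A_\theta)=2\varphi(\rho_*)\Big\{\varphi(\rho_*\cot\theta)-\varphi\Big(\frac{r-\rho_*\cos\theta}{\sin\theta}\Big)\Big\}.$$
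This has the sign of $r-2\rho_*\cos\theta$, so the maximum is attained at an endpoint. Thus $\gamma_2(A)\le\max\{\Psi(\rho_*),\Phi(\rho_*)\Psi(r)\}$. By Lemma A.1(ii) this is less than $\Psi(a)$, a contradiction.

*Step 2: a boundary integral.* Let $\partial_+$ and $\partial_-$ be the parts of $\partial A\cap\{x>0\}$ with $y>0$ and $y<0$. Orient them so that $dy\ge0$ and $dx\le0$. Let $d\varsigma$ denote arc length, and put $\rho^2=x^2+y^2$. Since $\rho^2d\vartheta=x\,dy+y|dx|$,
$$J(U)=\int_{\partial_+}\{(\rho^2-1)U^2-\beta U\}\varphi(x)\varphi(y)(x\,dy+y|dx|)+\int_{\partial_-}\{x^2U^2-\beta U\}\varphi(x)\varphi(y)\,x\,dy .$$
At almost every boundary point, the subgradients of $F$ are multiples of the outer normal, of length at most $1/r$. With (F2), this gives
$$U\ge1,\quad U(x\,dy+y|dx|)\ge r\,d\varsigma\ \text{ on }\partial_+;\qquad Ux\,dy\ge r\,d\varsigma\ \text{ on }\partial_- . \tag{A.4}$$
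In particular, $U\ge r/\rho$ on $\partial_+$ and $U\ge1$ on $\partial_-$.

For $0<x<r$, let $g=g(x)=\sup\{y:(x,y)\in A\}\in[-\infty,\infty]$ and $d\mu=\bar\Phi(g)\varphi(x)\,dx$. By (F3), $\mu$ has total mass $\int_a^r\varphi$. Put
$$D=r^2-a^2\le\frac74,\qquad W=\frac{\int_a^r(x^2-a^2)^2\varphi(x)\,dx}{\int_a^r\varphi(x)\,dx},$$
with $W=0$ if $D=0$. Under the weight in this average, $u=(x^2-a^2)/D$ has density on $[0,1]$ proportional to $e^{-Du/2}(a^2+Du)^{-1/2}$. Compare it with the uniform density and, for $D\ge3/2$, with the density proportional to $e^{-3u/4}$. The likelihood ratios are decreasing, and the two second moments are $1/3$ and $0.272\ldots$. Hence
$$W\le D^2/3,\qquad\text{and}\qquad W\le0.28D^2\ \text{ if }D\ge3/2. \tag{A.5}$$

*Step 3: the value at $U=1$.* We have
$$J(1)=\int_{\partial_+\cup\partial_-}B(x)\varphi(y)\,dy+\int_{\partial_+}\varphi(x)\varphi(y)\big\{(y^2-1)x\,dy+(\rho^2-1-\beta)y|dx|\big\}.$$
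Note that $B(0)=0$ and $B'(x)=\{a^4-\beta-(x^2-a^2)^2\}\varphi(x)$. By Fubini's theorem, the first integral is
$$B(r)-\int_0^rB'(x)\bar\Phi(g)\,dx=B(a)+\int\{(x^2-a^2)^2-W\}\,d\mu .$$
The function $xy\varphi(x)\varphi(y)$ vanishes at both ends of $\partial_+$. So in the second integral we may replace $(y^2-1)x\,dy$ by $(x^2-1)y|dx|$. That integral then equals
$$\int_{g>0}\{2(x^2-a^2)+g^2+1\}\,g\,h(g)\,d\mu .$$
For $0<g<\infty$, put $\Delta=x^2+g^2-a^2$, which is at least $-1/2$ by Step 1. As $gh(g)=g^2+\eta(g)$,
$$(x^2-a^2)^2+\{2(x^2-a^2)+g^2+1\}gh(g)=\Delta^2+\eta(g)(1+2\Delta)+g^2\{1-\eta(g)\}\ge\Delta^2 .$$
For $g\le0$, put $\Delta=x^2-a^2$, which is again at least $-1/2$. We have shown that
$$J(1)\ge B(a)+\int(\Delta^2-W)\,d\mu .$$
It remains to find $E(x)$ such that $J(U)-J(1)\ge\int E\,d\mu$ and $\Delta^2+E\ge W$.

*Step 4: the part $g>0$.* On $\partial_+$, passing from $1$ to $U$ increases the expression in braces by
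$$(U-1)\{1+2(\rho^2-a^2)+(\rho^2-1)(U-1)\}\ge0 .$$
Since $r\,d\varsigma\ge x\,dy+\sqrt{r^2-x^2}\,|dx|$, (A.4) gives
$$(U-1)(x\,dy+y|dx|)\ge\big(\sqrt{r^2-x^2}-y\big)_+|dx| .$$
At the point $(x,g)$, let $t=r^2-\rho^2=D-\Delta\le D+1/2$. If $t\le0$, then $\Delta^2\ge D^2\ge W$ and we take $E=0$.

Suppose $t>0$. Since $\rho^2\ge5/2$ and $t\le9/4$,
$$(\rho^2-1)(U-1)\ge t\,\frac{1-\rho^{-2}}{1+r/\rho}\ge\frac{0.6\,t}{1+\sqrt{1.9}}\ge\frac t4 .$$
Also $h(g)(\sqrt{g^2+t}-g)\ge t/2$ by (A.1), because $t<8/\pi$. We may therefore take $E=\frac t2(1+2\Delta+\frac t4)$, and then
$$\Delta^2+E=D^2-(D-\tfrac12)t+\tfrac18t^2 .$$
If $D\le5/6$, this is at least $\min(D^2,1/4)\ge D^2/3$. If $D\ge5/6$, it decreases in $t$ on $[0,D+1/2]$, so it is at least $\frac14+\frac18(D+\frac12)^2$. The ratio of this last quantity to $D^2$ decreases in $D$. It equals $1/3$ at $D=3/2$ and $0.288\ldots$ at $D=7/4$. By (A.5), $\Delta^2+E\ge W$ in all cases.

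*Step 5: the part $g\le0$.* On $\partial_-$ we have $x^2\ge a^2-1/2$. The increase is therefore
$$(U-1)\{x^2(U+1)-\beta\}\ge2(U-1).$$
Let $t=r^2-x^2$. Since $\{(2r+x)/3\}^2+t/3\le r^2$, the Cauchy–Schwarz inequality and (A.4) give
$$(U-1)x\,dy\ge\tfrac23(r-x)\,dy+\sqrt{t/3}\,|dx| .$$
The derivative of $(r-x)\varphi(x)$ is $-\{1+x(r-x)\}\varphi(x)$. With $u=1-2\Phi(g)\in[0,1]$, the contribution of $\partial_-$ to $J(U)-J(1)$ is thus at least
$$\int_{g\le0}\Big[\tfrac23\{1+x(r-x)\}u+2\sqrt{t/3}\;\varphi(g)\Big]\varphi(x)\,dx .$$
Here $\varphi(g)\ge(1-u)\varphi(0)$ by (A.1), and $\bar\Phi(g)=u+(1-u)/2$. Also $x(r-x)=t/(1+r/x)\ge0.4t$. So we may take
$$E=\min\Big\{\tfrac23(1+0.4t),\ 4\varphi(0)\sqrt{t/3}\Big\}.$$
This is nonnegative, concave and increasing in $t$, and equals $1.04$ at $t=1.4$. Hence $E\ge\min(t^2/2,1.04)$. On the other hand,
$$W-\Delta^2\le D^2/3-(D-t)^2\le\min(t^2/2,\,49/48).$$
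This proves (A.3). ∎

## Appendix B. Proof of Lemma 2.5

By continuity it suffices to prove midpoint convexity. Let $V_0,V_1,V_2$ be the functions $V(\cdot,\theta)$ at two points and at their midpoint. Then
$$V_2\Big(\frac{\boldsymbol v+\boldsymbol w}2\Big)\le\frac{V_0(\boldsymbol v)+V_1(\boldsymbol w)}2+\frac\varepsilon8|\boldsymbol v-\boldsymbol w|^2 .$$
This inequality is preserved if we truncate all three functions below at $1/N$, then $V_0$ and $V_1$ above at $2N$, and $V_2$ above at $N$. We do so, and let $N\to\infty$ at the end.

Put $G_i(t,\boldsymbol v)=\bar\Gamma^{-1}\big(\mathbb E\,\bar\Gamma(V_i(\boldsymbol v+\sqrt t\,\boldsymbol e))\big)$. These functions are continuous and take values in $[1/N,2N]$. For $t>0$ they are smooth, have uniformly bounded spatial gradients, and solve
$$2\partial_tG=\operatorname{tr}\nabla^2G+\Big(\frac{m-1}G-1\Big)|\nabla G|^2 .$$
Let $A(t)=\varepsilon/(1-\varepsilon t)$, so that $A'=A^2$. For $0<\delta\le1$ and $C_1>0$, consider
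$$Z=G_2\Big(t,\frac{\boldsymbol v+\boldsymbol w}2\Big)-\frac{G_0(t,\boldsymbol v)+G_1(t,\boldsymbol w)}2-\frac{A(t)}8|\boldsymbol v-\boldsymbol w|^2-\delta\Big(C_1t+\sqrt{1+|\boldsymbol v|^2+|\boldsymbol w|^2}\Big)$$
for $0\le t\le1$.

Suppose $Z$ is positive somewhere. Then it has a positive maximum at some $t>0$. At that point $\partial_tZ\ge0$ and $G_2\ge(G_0+G_1)/2$. Put $\boldsymbol q=\nabla G_2$ and $\boldsymbol d=A(t)(\boldsymbol v-\boldsymbol w)/2$. The first-order conditions give
$$\nabla G_0=\boldsymbol q-\boldsymbol d+O(\delta),\qquad\nabla G_1=\boldsymbol q+\boldsymbol d+O(\delta).$$
Translating $\boldsymbol v$ and $\boldsymbol w$ together gives $\operatorname{tr}\nabla^2G_2\le\frac12\operatorname{tr}(\nabla^2G_0+\nabla^2G_1)+O(\delta)$. Consequently
$$2\partial_tZ\le(m-1)\Big\{\frac{|\boldsymbol q|^2}{G_2}-\frac{|\boldsymbol q-\boldsymbol d|^2}{2G_0}-\frac{|\boldsymbol q+\boldsymbol d|^2}{2G_1}\Big\}+|\boldsymbol d|^2-\frac{A'}4|\boldsymbol v-\boldsymbol w|^2+O(\delta)-2C_1\delta,$$
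where the implied constant does not depend on $C_1$ or $\delta$.

The term in braces is nonpositive, because $(\boldsymbol q,G)\mapsto|\boldsymbol q|^2/G$ is convex. The next two terms cancel. For large $C_1$ we get $\partial_tZ<0$, a contradiction. Hence $Z\le0$. Let $\delta\to0$ and take $t=1$, $\boldsymbol v=\boldsymbol w=0$. ∎

## Appendix C. Proof of Theorem 2.6

The lower bound is (3.2). Suppose the upper bound fails. Then there are $k'<k(\alpha)$ and, along a subsequence, designs with
$$z^{\rm sr}_{1-\alpha_n}/z>1+\frac{3-k'}{4n},\qquad z:=z^{\rm L}_{1-\alpha_n}. \tag{C.1}$$
Passing to a further subsequence, assume that $z\to r\in[a,\infty]$, and that either $z\le n^{1/10}$ throughout or $z>n^{1/10}$ throughout. Put
$$M(\boldsymbol v)=\max_j|\boldsymbol u_j'\boldsymbol v|/z,\qquad f(s)=\mathbb P(M(\boldsymbol e)\le s),\qquad H(s)=\mathbb P(M(\boldsymbol e)/R\le s).$$
By independence, $\mathbb EH(1/R)=f(1)=1-\alpha_n$.

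**Step 1: smoothing.** Set
$$m=\lceil n^{1/50}\rceil,\qquad\delta=n^{-1/50},\qquad\tau=n^{-24/25},\qquad\theta=2\tau\log n .$$
Let $\zeta=(m-\xi)/\sqrt m$ be independent of $\boldsymbol e$, with distribution function $\Phi_m$ and density $\varphi_m$. By Stirling's formula, $\log(\varphi_m/\varphi)$ and its first two derivatives tend to zero uniformly on $|y|\le2\log n$. By Fourier inversion, $\varphi_m$ and its first two derivatives are bounded uniformly in $m\ge4$. The events $|\zeta|>\log n$ and $|R-1|>n^{-1/2}\log n$ have probability $O(n^{-\infty})$.

Fix a smooth function $\chi:[0,\infty)\to[1/2,2]$ that is the identity on $[3/4,3/2]$ and is constant on $[0,1/2]$ and on $[2,\infty)$. Put $\tilde R(\boldsymbol v)=\chi(|\boldsymbol v|/\sqrt n)$ and
$$N(\boldsymbol v,s)=M(\boldsymbol v)-s\tilde R(\boldsymbol v),\qquad\tilde H(s)=\mathbb P\big(N(\boldsymbol e,s)+\tau\zeta\le0\big).$$
We have $|\nabla\tilde R|\le C/\sqrt n$ and $\|\nabla^2\tilde R\|\le C/n$ in operator norm. So, with $\varepsilon=C/(\delta n)$,
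$$N+\varepsilon|\boldsymbol v|^2/2+\delta s^2/2\ \text{ is convex on }\mathbb R^n\times[0,2]. \tag{C.2}$$
Uniformly in $s\in[0,2]$,
$$\tilde H(s)=\mathbb EH\big(s-\tau\zeta/\tilde R(\boldsymbol e)\big)+O(n^{-\infty}), \tag{C.3}$$
$$f(s-n^{-2/5})-O(n^{-\infty})\le\tilde H(s)\le f(s+n^{-2/5})+O(n^{-\infty}). \tag{C.4}$$
Choose $s_0$ and $y_0$ with
$$\tilde H(s_0)=\Phi_m(y_0)=1-\alpha_n+n^{-5/4}.$$
Then $y_0\to b$. By (C.4) and Lemma 2.1(4), $|s_0-1|\le2n^{-2/5}$ for large $n$.

**Step 2: an upper bound for $\tilde H$.** For $y<\sqrt m$, let $q(y,s)$ be the $\Phi_m(y)$-quantile of $N(\boldsymbol e,s)+\tau\zeta$. Apply Lemma 2.5 with parameter $(s,u)$ to
$$V=m+\sqrt m\,(N+\delta s^2/2-u)/\tau .$$
This is allowed by (C.2), since $\sqrt m\,\varepsilon/\tau\to0$. It shows that $\Phi_m^{-1}\big(\mathbb P(N+\delta s^2/2+\tau\zeta\le u)\big)$ is concave in $(s,u)$. Hence the epigraph of $q+\delta s^2/2$ is convex.

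The function $q$ increases strictly in $y$, and decreases in $s$ at a rate between $1/2$ and $2$. A supporting plane at $(y_0,s_0)$ therefore gives $q_1>0$ and $q_2\in[1/2,2]$ with
$$q(y,s_0+t)\ge q_1(y-y_0)-q_2t-\delta t^2/2 .$$
With $\kappa=q_2/q_1$, it follows that
$$\tilde H(s_0+t)\le\Phi_m\big(y_0+\kappa(t+\delta t^2)\big),\qquad|t|\le1/2. \tag{C.5}$$

We next bound $\kappa$ from below by combining (C.4) and (C.5) with Lemma 2.1. Part 2 of that lemma gives $f(1+t)\ge\Phi(b+zt)-o(1)$ for $t>0$. If $r=\infty$, take $t=1/\min(z,n^{1/3})$ to get
$$\kappa\ge(1-o(1))\min(z,n^{1/3}). \tag{C.6}$$
If $r<\infty$, take $t>0$ fixed and use also part 4. Letting $t\downarrow0$ after $n\to\infty$ gives
$$\liminf\kappa\ge\max\{r,\ 2a\varphi(a)/\varphi(b)\}. \tag{C.7}$$

**Step 3: removing the smoothing.** Put $\theta_*=\theta$ if $z>n^{1/10}$, and $\theta_*=0$ otherwise. We claim that for large $n$,
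$$H(s_0+\theta_*)\ge1-\alpha_n,\qquad H(s)\le\tilde H(s+\theta_*)+O(n^{-3/2})\ \text{ for }|s-s_0|\le1/4. \tag{C.8}$$
If $z>n^{1/10}$, this follows directly from (C.3).

Suppose $z\le n^{1/10}$. We adapt to the sphere a standard argument for densities of Gaussian maxima (Tsirelson, 1975; Chernozhukov et al., 2015). List the distinct vectors among the $\pm\boldsymbol u_j$ as $\boldsymbol w_1,\boldsymbol w_2,\dots$. Given $\boldsymbol w_j'\boldsymbol e/R=t$, we have $\boldsymbol e/R=t\boldsymbol w_j+\sqrt{n-t^2}\,\boldsymbol v$, with $\boldsymbol v$ uniform on the unit sphere of $\boldsymbol w_j^\perp$. The index $j$ attains the maximum exactly when
$$\boldsymbol w_l'\boldsymbol v\le t(1-\boldsymbol w_j'\boldsymbol w_l)/\sqrt{n-t^2}\quad\text{for all }l .$$
This event increases with $t$. So the density $H'(s)$ is $(1-z^2s^2/n)^{(n-3)/2}$ times a nondecreasing function, and $e^{Cz^2s}H'(s)$ is nondecreasing on $[0,3]$. Since $H'$ integrates to one,
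$$H'\le Cz^2\ \text{ and }\ H(s)+\Lambda s^2\text{ is convex on }[0,2],\qquad\Lambda=Cz^4. \tag{C.9}$$

Let $\psi(t)$ be $H(s_0+t)+\Lambda t^2$ minus a supporting line at $0$. Then $\psi(0)=0$, and $\psi$ is nonnegative and convex on $[-1/2,1/2]$. Put $\tilde\psi(t)=\mathbb E\psi(t-\tau\zeta/\tilde R)$. The variable $\tau\zeta/\tilde R$ has mean zero, and its modulus is at most $\theta$ outside an event of probability $O(n^{-\infty})$. By (C.3) and Jensen's inequality, for $|t|\le1/4$,
$$\tilde H(s_0+t)-H(s_0+t)+O(z^4\tau^2)=\tilde\psi(t)-\psi(t)\ge-O(n^{-\infty}). \tag{C.10}$$
This proves the second part of (C.8).

For the first part, take $t=-c_0/z^2$ in (C.5), with $c_0>0$ small. By (C.3) and (C.9), the left side stays above $1/4$, so $\kappa\le Cz^2$. Hence (C.5) gives
$$\tilde H(s_0+t)+\tilde H(s_0-t)-2\tilde H(s_0)\le Cz^4t^2 .$$
Using the convexity of $\psi$, then (C.10) and this bound at $t=4\theta$, we get
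$$\tilde\psi(0)\le\tfrac14\{\psi(4\theta)+\psi(-4\theta)\}+O(n^{-\infty})\le\tfrac12\tilde\psi(0)+O(z^4\theta^2).$$
Thus $\tilde H(s_0)-H(s_0)=O(z^4\theta^2)=O(n^{-3/2})$, which completes the proof of (C.8).

By (C.1) and (C.8), $s_0+\theta_*>1+(3-k')/(4n)$. Define
$$T=\frac1R-1+\frac{k'-3}{4n}+2\theta_*$$
when $|R-1|\le n^{-1/2}\log n$, and $T=0$ otherwise. From $\mathbb EH(1/R)=1-\alpha_n$ and (C.8), we obtain
$$\mathbb E\tilde H(s_0+T)-\tilde H(s_0)\ge-2n^{-5/4}. \tag{C.11}$$
Since $nR^2\sim\chi_n^2$, we have $\sqrt{2n}\,T\Rightarrow N(0,1)$ and
$$\mathbb ET=\frac{k'}{4n}+2\theta_*+O(n^{-2}),\qquad\mathbb ET^2=\frac{1+o(1)}{2n},\qquad\mathbb E|T|^3=O(n^{-3/2}). \tag{C.12}$$
We now contradict (C.11).

**Step 4: the cases covered by (C.5).** Suppose $\kappa/\sqrt{2n}\to l\in(0,\infty]$ along a subsequence. Then
$$\limsup\mathbb E\tilde H(s_0+T)\le\Phi\big(b/\sqrt{1+l^2}\big)<\Phi(b),$$
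which contradicts (C.11). So $\kappa=o(\sqrt n)$. By (C.6) and (C.7), $\kappa$ is bounded away from zero and $n\theta_*=o(\kappa)$. Taylor's formula in (C.5), with (C.12), gives
$$\mathbb E\tilde H(s_0+T)-\tilde H(s_0)\le\frac{\kappa\,\varphi_m(y_0)}{4n}\big\{k'-(b+o(1))\kappa\big\}.$$
This contradicts (C.11) whenever $\liminf b\kappa>k'$. By (C.6), (C.7) and Lemma A.1(i), the only remaining case is $\alpha\le\alpha_0$ with $r\le r_*$. In that case $\theta_*=0$.

**Step 5: the remaining case.** Rotate $\boldsymbol u_1$ to the first basis vector. Let $F_n$ be the function of Section A.2 built from $M$, for which the inradius is $z$. The $F_n$ are uniformly Lipschitz and bounded at the origin, so along a subsequence $F_n\to F$ locally uniformly.

By (C.9) and the identity $f(s)=\mathbb EH(s/R)$, there is $c_0>0$ with $f(1-2c_0)>1/2$ for large $n$. Hence $F(0,0)\le1-2c_0$. The sets $\{F=s\}$ with $s\ge1$ are therefore null, and (F1)–(F3) pass to the limit with parameters $r$ and $a$.

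Now let $q(x,y,s)$ be the $\Phi_m(y)$-quantile of $N((x,e_2,\dots,e_n),s)+\tau\zeta$. Then
$$\tilde H(s)=\iint\mathbf 1\{q(x,y,s)\le0\}\,\varphi(x)\varphi_m(y)\,dx\,dy .$$
As in Step 2, with $x$ as a further parameter, $q+\varepsilon x^2/2+\delta s^2/2$ is convex. For fixed $x$, we have $\tilde R\to1$ and $\tau\zeta\to0$ in probability. So $q\to F(x,y)-s$ pointwise, and hence locally uniformly on $\mathbb R^2\times(0,2)$.

Use the rays of Section A.2, and let $j_{n,\omega}$ be their densities under $\varphi(x)\varphi_m(y)$. Discard the lower rays with $y<-\log n$, and the part $\ell>\log n$ of every ray. This removes mass $O(n^{-\infty})$. Let $q_\omega(\ell,s)$ be the restriction of $q$ to a remaining ray. For large $n$,
$$q_\omega(0,s_0)\le q(0,0,s_0)\le-c_0 .$$

If $q_\omega(\cdot,s_0)$ has no zero, the whole truncated ray is counted in $\tilde H(s_0)$. Its contribution cannot increase, and we put $U_{n,\omega}=0$.

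Otherwise let $\ell_n$ be the first zero. A measurably chosen supporting plane gives
$$q_\omega(\ell_n(1+u),s_0+t)\ge\ell_nq_1u-q_2t-\varepsilon\ell_n^2u^2/2-\delta t^2/2,$$
with $q_2\in[1/2,2]$. Taking $u=-1$ and $t=0$ shows that $\ell_nq_1\ge c_0/2$. So $U_{n,\omega}:=q_2/(\ell_nq_1)\le4/c_0$. On the truncated ray, $\varepsilon\ell_n^2(1+|u|)\le2\varepsilon\log^2n\to0$. Therefore
$$q_\omega(\ell_n(1+u),s_0+t)\le0\quad\Longrightarrow\quad u\le U_{n,\omega}t+o(1)\,t^2,$$
uniformly in $\omega$. At $t=0$, this shows that the part of the ray counted in $\tilde H(s_0)$ is exactly $[0,\ell_n]$.

Integrating over the rays, we obtain, uniformly for $|t|\le n^{-2/5}$,
$$\tilde H(s_0+t)\le\tilde H(s_0)+I_{1,n}t-\tfrac12I_{2,n}t^2+o(1)\,t^2+O(n^{-\infty}). \tag{C.13}$$
Here $I_{1,n}$ and $I_{2,n}$ are the integrals $I_1$ and $I_2$ formed with $U_n$, $\ell_n$ and $j_{n,\omega}$.

On each nonvertical ray, $\ell_n\to\ell_\omega$. Limit points of subgradients of converging convex functions are subgradients of the limit. So $q_2\to1$ and $\limsup q_1\le\partial^+F$, which gives $\liminf U_{n,\omega}\ge U^F_\omega$. The integrands are bounded by a constant on upper rays and by a constant times $\varphi(y)$ on lower rays. By dominated convergence,
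$$I_{i,n}-I_i\big(\max(U_n,U^F)\big)\to0,\qquad i=1,2 .$$
Proposition A.2 now yields $I_{2,n}\ge a^2I_{1,n}-o(1)$ and $I_{1,n}\ge2a\varphi(a)-o(1)$. Put $t=T$ in (C.13) and use (C.12):
$$\mathbb E\tilde H(s_0+T)-\tilde H(s_0)\le\frac{k'I_{1,n}-I_{2,n}+o(1)}{4n}\le-\frac{(a^2-k')\,a\varphi(a)+o(1)}{2n}.$$
Since $k'<a^2$, this contradicts (C.11). ∎
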